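\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Bounds on the Nominal Error of\\ Stochastic Kriging for Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a stochastic kriging emulator depends on where the simulator is run and how often each run is repeated. Wang and Haaland (2017) bounded the mean squared prediction error (MSPE) through the fill distance and the largest noise variance. Later bounds attain the correct order for regular designs, but can be far from it otherwise. Here, we determine the error up to constant factors for every design, with arbitrary locations, replications and noise variances. The error is governed by an explicit function $v$ that compares the variability of the process on a ball with the total precision of the data in that ball. The MSPE is at least a constant times $v$ everywhere, exceeds $Kv$ only on a set of volume $O(K^{-\gamma})$, and has the same order as $v$ in every $L_p$ norm. We also find the exact order of the expected maximum error, including its design-dependent logarithmic factor. The upper bounds on the MSPE apply to all continuous covariances, and the lower bound holds if and only if the process is strongly locally nondeterministic at the matching scale. Mat\'ern and non-stationary models are treated, and for the former the conclusions persist when the parameters are estimated.
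\end{abstract}

\section{Introduction}

Simulation often takes the place of physical experiments that would be too slow or too costly. When the simulator is itself expensive, it is run at a limited number of inputs and replaced elsewhere by an \emph{emulator}. For simulators with random output, a standard emulator is stochastic kriging (Ankenman et al., 2010), which treats the mean response as a Gaussian process observed with noise. The experimenter must then divide a budget between new inputs and repeated runs.

Wang and Haaland (2017) study this choice by splitting the emulator's error into components. Their Theorem 3.1 concerns the \emph{nominal} error, which remains when the parameters are known and the arithmetic is exact. It bounds the mean squared prediction error (MSPE) at $x$ through one nearby design point and the largest variance $\lambda$ of a sample mean. This supports a small fill distance $h$ together with balanced replication. However, the bound gives no credit for averaging across locations. With a fixed number of replications, it stays away from zero however dense the design becomes.

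Several sharper results are now available. Lederer et al.\ (2019) pool the observations in a ball, which gives consistency but does not exploit higher smoothness. Rates for random or quasi-uniform designs are derived in Le Gratiet and Garnier (2015) and Wang and Jing (2022). For Mat\'ern smoothness $\nu$ in dimension $d$, Kim et al.\ (2026) prove
\begin{equation}\label{kim}
\sup_x \mathrm{MSPE}(x)\le C\big\{h^{2\nu}+(\lambda h^d)^{2\nu/(2\nu+d)}\big\},
\end{equation}
extending the noiseless bound of Wu and Schaback (1993). For $n$ noiseless observations, the maximum error is at most of order $h^\nu\sqrt{\log(1/h)}$ (Wang et al., 2020) and at least of order $n^{-\nu/d}\sqrt{\log n}$ (Tuo and Wang, 2020). None of these results identifies the error of a given irregular design.

The work closest in aim to ours is Krieg and Sonnleitner (2020). They show that the worst-case error of recovering a Sobolev function from exact values on any point set is determined by a norm of the distance to that set. We follow their plan of combining local polynomial approximation with functions supported in the holes of the design. Their characterization does not cover noise, pointwise error, or the maximum error of a random function.

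Here, we treat all three. The results are simplest for a Mat\'ern process. Let $W(x,r)$ be the sum of the reciprocal noise variances of all runs within distance $r$ of $x$, and let
\begin{equation}\label{rho}
\rho(x)=\sup\big(\{0\}\cup\{0<r\le1: r^{2\nu}W(x,r)\le 1\}\big).
\end{equation}
For every design, the MSPE is at least $c\rho^{2\nu}$ everywhere and at most $K\rho^{2\nu}$ outside a set of volume $CK^{-\gamma}$. The two functions have comparable $L_p$ norms. The expected maximum error is determined by counting disjoint poorly sampled balls. No constant depends on the design or the noise.

Balancing radii like (\ref{rho}) are not new. They describe local minimax rates in regression (Ga\"iffas, 2005; Schmidt-Hieber and Zamolodtchikov, 2024), and appear in spectral theory as critical radii or Otelbaev functions (Shen, 1999; Nursultanov and Rozenblum, 2026). Our contribution is the two-sided comparison with the kriging error, for all designs and all finite orders of smoothness. To our knowledge, the bound on the exceptional set and the formula for the maximum error are new even without noise.

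Section \ref{prelim} gives the model and notation. Section \ref{nominal} states the main theorem and applies it to stationary and non-stationary models, regression functions, and example designs. Section \ref{param} allows estimated parameters, and Section \ref{disc} discusses limitations. Proofs are in the Appendix.

\section{Preliminaries}\label{prelim}

\subsection{Stochastic Kriging Model}

Let $\Omega\subset\mathbb R^d$ be compact and scaled to have diameter at most one. For $x\in\Omega$, write $B(x,r)=\{y\in\Omega:\|y-x\|<r\}$. We assume that, for some $\kappa>0$, each $B(x,r)$ with $r\le1$ contains a Euclidean ball of radius $\kappa r$. Convex bodies and Lipschitz domains qualify. Volume is denoted by $|\cdot|$.

Let $f$ be a centered Gaussian process on $\Omega$ with continuous covariance $\Psi$ and reproducing kernel Hilbert space $\mathcal H$. A design consists of $n\ge0$ distinct locations $x_i$ with $k_i\ge1$ runs at $x_i$, for a total of $m=\sum_i k_i$ runs. Each run returns $f(x_i)$ plus independent $N(0,\sigma_\tau^2(x_i))$ noise. The sample mean $\bar y_i$ has \emph{precision}
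\[
w_i=k_i/\sigma^2_\tau(x_i)\in(0,\infty].
\]
Noiseless runs are allowed, with the conventions $1/0=\infty$, $1/\infty=0$ and $\infty\cdot0=0$. The nominal emulator, its error and its MSPE are
\[
\hat f(x)=\E\{f(x)\mid \bar y_1,\dots,\bar y_n\},\qquad e(x)=f(x)-\hat f(x),\qquad M(x)=\E e(x)^2.
\]
We take $\E\sup_\Omega|e|$ to mean the supremum of $\E\max_T|e|$ over finite $T\subset\Omega$, which is its value for a separable version.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. Unless stated otherwise, they depend only on $d$, $\kappa$ and the constants in the assumptions on $f$. We write $a\asymp b$ for $cb\le a\le Cb$.

\subsection{Local Variability and Local Precision}

The variability of $f$ at location $x$ and scale $r$ is measured by a \emph{gauge}. This is a continuous function $\phi:\Omega\times[0,\infty)\to[0,\infty)$ that is nondecreasing in $r$, vanishes exactly at $r=0$, and is constant in $r$ for $r\ge1$.

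\begin{assumption}\label{A1}
There are $D\ge1$ and an integer $\ell\ge1$ such that, for all $x\in\Omega$ and $r>0$:
\begin{enumerate}
\item[(i)] $\Psi(x,x)\le D\phi(x,1)$, and $\phi(y,2r)\le D\phi(x,r)$ whenever $\|y-x\|\le r$;
\item[(ii)] some polynomial $\Pi$ of degree less than $\ell$, with square-integrable random coefficients, satisfies $\E\{f(y)-\Pi(y)\}^2\le D\phi(x,r)$ for all $y\in B(x,r)$.
\end{enumerate}
\end{assumption}

Every continuous covariance has such a gauge. One may take $\ell=1$, $\Pi=f(x)$ and
\[
\phi(x,r)=\min(r,1)^2+\sup_{y\ne z}\min\{1,r/\|y-z\|\}^2\,\E\{f(y)-f(z)\}^2.
\]
Smoother processes admit smaller gauges with larger $\ell$. Iterating (i) shows that for each $a\ge1$ there is $C_a$ with
\begin{equation}\label{doubling}
\phi(y,s)\le C_a\phi(x,r)\quad\text{whenever } s\le ar \text{ and } \|y-x\|\le ar.
\end{equation}

The next assumption says that the gauge does not overstate the variability. It is known as strong local nondeterminism (Pitt, 1978; Xiao, 2007).

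\begin{assumption}\label{A2}
There is $c_0>0$ such that, for all $x\in\Omega$ and $0<r\le1$,
\[
\Var\{f(x)\mid f(y),\ y\in\Omega\setminus B(x,r)\}\ge c_0\phi(x,r).
\]
\end{assumption}

The last assumption is used only to bound the maximum error from above.

\begin{assumption}\label{A3}
There is $\alpha>0$ with $\phi(x,sr)\le Ds^\alpha\phi(x,r)$ for all $x\in\Omega$ and $0<r,s\le1$.
\end{assumption}

The design enters through the precision and the \emph{depth} of a ball,
\[
W(x,r)=\sum_{x_i\in B(x,r)}w_i,\qquad \delta(x,r)=\min\{\phi(x,r),\,1/W(x,r)\}.
\]
A ball is deep if the process varies substantially on it and the data in it are imprecise, even when pooled. Let $N(t)$ be the largest number of disjoint balls $B(x,r)$ with $r\le1$ and $\delta(x,r)\ge t$. Define
\[
v(x)=\sup_{0<r\le1}\delta(x,r),\qquad U=\sup_{t>0}\sqrt{t\log\{1+N(t)\}}.
\]
Since $\phi$ and $W$ are nondecreasing in $r$,
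\begin{equation}\label{vupper}
v(x)\le\max\{\phi(x,r),\,1/W(x,r)\}\quad\text{for every } r>0.
\end{equation}

\section{Nominal Error}\label{nominal}

We first ask how far the bound of Wang and Haaland (2017) can be improved without using smoothness. Their bound rests on the variances of $f(x)$ and $f(x_i)$ and the covariance between the two. The following proposition gives the best possible bound in terms of these quantities and the precisions. Its form recalls the minimax linear weights of Sacks and Ylvisaker (1978). A proof is given in Appendix \ref{appA}.

\begin{proposition}\label{free}
Suppose $\Psi(x,x)>0$ and all $w_i$ are finite. Put $b_i=\Psi(x,x_i)/\Psi(x,x)$ and $s_i=\{\Psi(x_i,x_i)-b_i^2\Psi(x,x)\}^{1/2}$. Then
\begin{equation}\label{freebound}
M(x)\le\bigg[\frac1{\Psi(x,x)}+\min_{a\ge0}\Big\{a^2+\sum_{i=1}^n w_i(|b_i|-as_i)_+^2\Big\}\bigg]^{-1}.
\end{equation}
Equality holds for some covariance on $\{x,x_1,\dots,x_n\}$ with the same values of $\Psi(x,x)$, $b_i$ and $s_i$. The right-hand side never exceeds the bound in Theorem 3.1 of Wang and Haaland (2017).
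\end{proposition}

Any further gain must therefore use the dependence among the $f(x_i)$. The gauge captures enough of this dependence to determine the order of the error. This is our main result, proved in Appendix \ref{appB}.

\begin{theorem}\label{main}
Suppose Assumption \ref{A1} holds. The following statements hold with positive constants $c$, $C$ and $\gamma$ that depend on neither the design nor the noise variances.
\begin{enumerate}
\item[(a)] For every design and $K\ge1$,
\[
|\{x:M(x)>Kv(x)\}|\le CK^{-\gamma}.
\]
If $\ell=1$, then $M\le Cv$ everywhere.
\item[(b)] For every design and $t>0$, $|\{M>Ct\}|\le C|\{v\ge t\}|$. Consequently, $\|M\|_{L_p(\Omega)}\le C\|v\|_{L_p(\Omega)}$ for $1\le p\le\infty$.
\item[(c)] There is $c>0$ such that $M(x)\ge cv(x)$ for all designs and all $x\in\Omega$ if and only if Assumption \ref{A2} holds.
\item[(d)] For every design, $\E\sup_\Omega|e|\ge cU$ under Assumption \ref{A2}, and $\E\sup_\Omega|e|\le CU$ under Assumption \ref{A3}.
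\end{enumerate}
\end{theorem}

Under all three assumptions, every design thus satisfies
\[
\E\|f-\hat f\|^2_{L_2(\Omega)}\asymp\int_\Omega v,\qquad
\sup_\Omega M\asymp\sup_\Omega v,\qquad
\E\sup_\Omega|f-\hat f|\asymp U.
\]

\subsection{Stationary Model}

Call a stationary process on $\mathbb R^d$ \emph{of Mat\'ern type with smoothness} $\nu>0$ if its spectral density satisfies $S(\xi)\asymp(1+\|\xi\|^2)^{-\nu-d/2}$. This includes Mat\'ern covariances $\sigma^2\varphi(\|\Theta(x-y)\|)$ with nonsingular $\Theta$. The next two propositions are proved in Appendix \ref{appC}.

\begin{proposition}\label{stat}
Such a process satisfies Assumptions \ref{A1}--\ref{A3} with $\phi(x,r)=\min(r,1)^{2\nu}$ and any integer $\ell>\nu$.
\end{proposition}

In this case $v=\rho^{2\nu}$, with $\rho$ as in (\ref{rho}). For a nonempty noiseless design, $\rho(x)$ is the distance to the nearest design point. In general, $\sup\rho$ is a fill distance adjusted for noise.

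Bound (\ref{kim}) is a consequence. A design with fill distance $h$ and $\max_i1/w_i=\lambda$ has $W(x,r)\ge c(r/h)^d/\lambda$ for $Ch\le r\le1$. Take $r=Ch+(\lambda h^d)^{1/(2\nu+d)}$ in (\ref{vupper}), or use $v\le1$ if this radius exceeds one.

\begin{rem}
For a Mat\'ern type process, the MSPE is uniformly $O(r^{2\nu})$ exactly when every ball of radius a suitable multiple of $r$ carries precision at least of order $r^{-2\nu}$. It does not matter whether that precision comes from replications or from distinct locations.
\end{rem}

\subsection{Non-Stationary Model}

Wang and Haaland (2017) use a two-component model adapted from Ba and Joseph (2012). We treat that model, as well as a version with infinitely many components in which the smoothness itself varies.

\begin{proposition}\label{nonstat}
Assumptions \ref{A1}--\ref{A3} hold in both of the following cases.
\begin{enumerate}
\item[(i)] $f=\omega_1f_1+\omega_2f_2$, where $f_1,f_2$ are independent and of Mat\'ern type with smoothness $\nu<\ell$, $\omega_1,\omega_2\in C^\ell(\mathbb R^d)$, and $\omega_1^2+\omega_2^2=1$ on $\Omega$. The gauge is $\min(r,1)^{2\nu}$.
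\item[(ii)] $f(x)=\sum_{j\ge0}2^{-j\nu(x)}f_j(2^jx)$, where the $f_j$ are independent copies of a Mat\'ern type process with smoothness greater than $\ell$, and $\nu\in C^\ell(\mathbb R^d)$ takes values in a compact subset of $(0,\ell)$. The gauge is $\min(r,1)^{2\nu(x)}$.
\end{enumerate}
\end{proposition}

Because Theorem \ref{main} is two-sided, it determines the cost of a prescribed accuracy. The proof of the following corollary is in Appendix \ref{appD}.

\begin{corollary}\label{budget}
Consider any model in Proposition \ref{stat} or \ref{nonstat}, and suppose $\sigma_0^2\le\sigma^2_\tau(\cdot)\le b\sigma_0^2$. Let $I(t)=\int_\Omega t^{-d/\{2\nu(x)\}}dx$. For all sufficiently small $t$, every design with $\sup_\Omega M\le t$ has
\[
n\ge cI(t)\quad\text{and}\quad m\ge c(1+\sigma_0^2/t)I(t),
\]
and some such design attains both orders. The constants may depend on $b$, but not on $\sigma_0$ or $t$.
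\end{corollary}

\begin{rem}
Varying correlation decay, as in case (i), changes the cost by a constant factor only. Varying smoothness changes its order. An order-optimal design then has locations with density of order $t^{-d/\{2\nu(x)\}}$ and of order $1+\sigma_0^2/t$ runs at each.
\end{rem}

\subsection{Regression Functions}

Now add a mean $\sum_{j=1}^q\beta_jg_j$ with $g_j\in\mathcal H$, and suppose the generalized least squares estimator $\hat\beta$ exists. The reduction to the centered case is similar to that in Wang et al.\ (2020). The best linear unbiased predictor has error $e(x)-u(x)^T(\hat\beta-\beta)$, where $u_j(x)$ is the error made by the centered kriging weights when they are applied to $g_j$. The process $e$ is independent of $\hat\beta$.

Write $g_j(\cdot)=\E\{V_jf(\cdot)\}$ with $V_j$ in the closed linear span of $f$. Then $u_j(x)=\E\{V_je(x)\}$. For any finite linear combination $L$ of point evaluations, it follows that $(Lu_j)^2\le\|g_j\|^2_{\mathcal H}\Var(Le)$. In the positive semidefinite order, the new error covariance therefore lies between that of $e$ and $\eta$ times it, where
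\[
\eta=1+\lambda_{\max}(\Var\hat\beta)\sum_{j=1}^q\|g_j\|_{\mathcal H}^2 .
\]
By the comparison (G3) in Appendix \ref{appB}, all bounds in Theorem \ref{main} carry over, with constants that also depend on $\eta$.

\begin{rem}
Adding runs cannot increase $\eta$. Any fixed initial design that identifies $\beta$ thus ensures that regression functions do not affect the order of the error.
\end{rem}

\subsection{Example Designs}

Three examples with Mat\'ern covariance show what is gained over fill distance bounds and what cannot be improved. In the first two, $\Omega$ is a cube.

First, take a regular grid of $n$ points with unit noise variance and no replication. Delete the points within distance $h=n^{-1/(2\nu+d)}$ of the center. Then $W(x,Ch)\ge nh^d=h^{-2\nu}$ for all $x$ and large $n$, while $v\ge h^{2\nu}$ at the center. Hence $\sup M\asymp h^{2\nu}$. Bound (\ref{kim}) gives only $h^{2\nu d/(2\nu+d)}$, which is larger by a power of $n$.

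Second, take a noiseless grid with spacing of order $h^2$, and again delete the points within distance $h$ of the center. We have $N(r^{2\nu})\le Cr^{-d}$ for all $r$. For $r\ge Ch^2$, an empty ball of radius $r$ must be centered within $2h$ of the center of the cube, so $N(r^{2\nu})\le C(h/r)^d$, and $N(r^{2\nu})=0$ for $r\ge Ch$. Also $N(h^{2\nu})\ge1$. Thus $\E\sup|e|\asymp h^\nu$. A full grid with the same fill distance has $\E\sup|e|\asymp h^\nu\sqrt{\log(1/h)}$. The logarithm reflects the number of holes, which the fill distance does not record.

Third, take $\Omega=[0,1]$, $\nu>1$, and one noiseless run at zero. Then $v(x)=x^{2\nu}$, whereas $M(x)=\Psi(0,0)-\Psi(0,x)^2/\Psi(0,0)\asymp x^2$. For large $K$, the set $\{M>Kv\}$ has volume of order $K^{-1/(2\nu-2)}$. The exceptional set in Theorem \ref{main}(a) is therefore necessary, and its volume need not decay faster than a power of $K$.

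\section{Parameter Estimation Error}\label{param}

In practice, the covariance and noise parameters $\vartheta=(\theta,\tau)$ are estimated from the same data that are used for prediction. Let $\hat f_\vartheta$ be the centered emulator computed with parameter $\vartheta$, so that $\hat f=\hat f_{\vartheta_*}$ at the true value. For a fixed incorrect covariance, the loss can be bounded by comparing inner products (Cleveland, 1971). Fill distance bounds that are uniform over parameters appear in Teckentrup (2020). The next theorem, proved in Appendix \ref{appE}, compares the estimated emulator with the nominal one on each design.

\begin{theorem}\label{plug}
Let $\vartheta$ range over a compact box in $\mathbb R^{p_0}$ containing $\vartheta_*$. Suppose the process is stationary with spectral density $S_\theta>0$, and $\sigma_\tau^2>0$. Suppose that, uniformly in $\xi$, $x$ and $\vartheta$, the ratios $S_\theta(\xi)/S_{\theta_*}(\xi)$ and $\sigma^2_\tau(x)/\sigma^2_{\tau_*}(x)$ are bounded away from zero and have bounded continuous $\vartheta$-derivatives of orders $0,\dots,p_0+1$. Then, for every design, every estimator $\hat\vartheta$ with values in the box, and every $x\in\Omega$,
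\begin{gather*}
M(x)\le\E\{f(x)-\hat f_{\hat\vartheta}(x)\}^2\le CM(x),\\
\E\sup_\Omega|e|\le\E\sup_\Omega|f-\hat f_{\hat\vartheta}|\le C\,\E\sup_\Omega|e|,
\end{gather*}
where $C$ depends only on the box and the assumed bounds.
\end{theorem}

The conditions hold for Mat\'ern covariances with known $\nu$ and with the variance and length scales in compact subintervals of $(0,\infty)$, together with a log-linear noise model with bounded basis functions.

\begin{rem}
For these models, Theorem \ref{main} also describes the emulator with estimated parameters. The estimator need not be consistent, and no large sample approximation is involved.
\end{rem}

\section{Discussion}\label{disc}

We have characterized the nominal error of stochastic kriging through the depths of balls. The deepest ball determines the largest MSPE, the integral of $v$ determines the integrated MSPE, and the number of disjoint deep balls determines the expected maximum error. Space-filling and replication enter through the single quantity $W(x,r)$.

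The results have some limitations. The constants and the exponent $\gamma$ have not been optimized, and they depend on the dimension and smoothness, so the theorem cannot rank designs whose errors have the same order. The Gaussian covariance satisfies Assumptions \ref{A1} and \ref{A3} with gauge $\min(r,1)^{2\ell}$ for every $\ell$, by Taylor's theorem. Its paths are analytic, however, so Assumption \ref{A2} fails and only the upper bounds apply. Finally, we have not considered numeric error or misspecified smoothness.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition \ref{free}}\label{appA}

We begin with a standard duality, which is also used in Appendix \ref{appB}. For $g\in\mathcal H$, put $Q(g)=\|g\|_{\mathcal H}^2+\sum_iw_ig(x_i)^2$.

\begin{lemma}\label{dual}
If $L$ is a finite linear combination of point evaluations, then
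\[
\Var(Le)=\sup\{(Lg)^2:Q(g)\le1\}.
\]
\end{lemma}

\begin{proof}
Write $\bar y_i=f(x_i)+w_i^{-1/2}\zeta_i$ with independent standard normal $\zeta_i$. Let $\mathcal Z$ be the closed linear span of $f$ and the $\zeta_i$. Its elements are $Z=V+\sum_ia_i\zeta_i$ with $V$ in the closed span of $f$, and $V\mapsto g(\cdot)=\E\{Vf(\cdot)\}$ is an isometry onto $\mathcal H$. The variable $Z$ is orthogonal to all $\bar y_i$ exactly when $g(x_i)=-a_iw_i^{-1/2}$ for all $i$. Given $g$, the infimum of $\E Z^2$ under this constraint is $Q(g)$. Since $Le$ is the projection of $Lf$ onto the space of such $Z$, and $\E(Z\,Lf)=Lg$, the claim follows.
\end{proof}

In particular, $1/M(x)=\inf\{Q(g):g(x)=1\}$. Any $g$ with $g(x)=1$ has the orthogonal decomposition $g=\Psi(\cdot,x)/\Psi(x,x)+g_0$ with $g_0(x)=0$. Let $a=\|g_0\|_{\mathcal H}$. Then $\|g\|^2_{\mathcal H}=1/\Psi(x,x)+a^2$ and
\[
|g(x_i)-b_i|=|\langle g_0,\Psi(\cdot,x_i)-b_i\Psi(\cdot,x)\rangle_{\mathcal H}|\le as_i.
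\]
This proves (\ref{freebound}).

For equality, let $a$ attain the minimum, and choose $u_i\in[-s_i,s_i]$ with $|b_i+au_i|=(|b_i|-as_i)_+$. Define
\[
f(x_i)=b_if(x)+u_iZ_0+(s_i^2-u_i^2)^{1/2}Z_i,
\]
where $Z_0,\dots,Z_n$ are standard normal and independent of each other and of $f(x)$. This process has the prescribed values. The function $g(\cdot)=\E[\{f(x)/\Psi(x,x)+aZ_0\}f(\cdot)]$ has $g(x)=1$, and $Q(g)$ is at most the expression in square brackets in (\ref{freebound}). Hence equality holds.

For the comparison, keep only the $i$th summand in (\ref{freebound}) and lower $w_i$ to $1/\lambda$, where $\lambda=\max_j1/w_j$. The minimum becomes $b_i^2/(s_i^2+\lambda)$, and the bound increases to
\[
\Psi(x,x)-\frac{\Psi(x,x_i)^2}{\Psi(x_i,x_i)+\lambda}
=\E\{f(x)-f(x_i)\}^2+\lambda-\frac{\{\Psi(x,x_i)-\Psi(x_i,x_i)-\lambda\}^2}{\Psi(x_i,x_i)+\lambda}.
\]
Enlarging the last denominator to $n\sup\Psi+\lambda$ gives exactly the bound of Wang and Haaland (2017). \qed

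\subsection{Proof of Theorem \ref{main}}\label{appB}

We use the basic covering theorem (Heinonen, 2001, Theorem 1.2). It states that any family of balls of bounded radius in a metric space has a disjoint subfamily whose fivefold enlargements cover the union of the family. We also use three facts about centered Gaussian vectors $X,X'\in\mathbb R^k$ (Ledoux and Talagrand, 1991, Chapters 1 and 3).
\begin{enumerate}
\item[(G1)] If all $\Var X_j\le s^2$, then $\mathbb P(\max|X_j|>\E\max|X_j|+u)\le \exp\{-u^2/(2s^2)\}$ for $u>0$.
\item[(G2)] If $\Var(X_i-X_j)\ge s^2$ for all $i\ne j$, then $\E\max X_j\ge cs\sqrt{\log k}$ (Sudakov's inequality).
\item[(G3)] If $\Var X'-\Var X$ is positive semidefinite, then $\E\max|X_j|\le\E\max|X'_j|$. This follows from Jensen's inequality, as $X'$ is distributed as $X$ plus an independent centered vector.
\end{enumerate}

Two facts about polynomials of degree less than $\ell$ are needed. First, if $\|g\|_{\mathcal H}\le1$, then for every $x$ and $r$ there is such a polynomial $\pi$ with
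\begin{equation}\label{approx}
|g-\pi|\le\sqrt{D\phi(x,r)}\quad\text{on } B(x,r).
\end{equation}
Indeed, write $g(\cdot)=\E\{Vf(\cdot)\}$ with $\E V^2\le1$, and take $\pi(\cdot)=\E\{V\Pi(\cdot)\}$. Second, let $B'\subset B''$ be Euclidean balls with radii $r'$ and $r''\le ar'$. By scaling and the equivalence of norms in finite dimension,
\begin{equation}\label{poly}
\sup_{B''}|\pi|+r''\sup_{B''}\|\nabla\pi\|\le C(a,d,\ell)\sup_{B'}|\pi|.
\end{equation}

For $0<t\le\phi(x,1)$, let $R_t(x)\in(0,1]$ be the smallest $R$ with $\phi(x,R)=t$. The next lemma shows that a large MSPE forces a deep ball nearby.

\begin{lemma}\label{hole}
There are constants $C_0,C_1\ge1$ and $c_1,\varepsilon\in(0,1)$ with the following properties. If $M(x)>C_0t>0$, then $R=R_t(x)$ is defined, and there is $y\in B(x,R)$ such that
\[
\delta(z,\varepsilon R)\ge c_1t\quad\text{for all } z\in B(y,\varepsilon R).
\]
If in addition $v(x)<t$, then $v\le C_1t$ on $B(x,2R)$.
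\end{lemma}

\begin{proof}
Take $C_0=(2+3D)^2$. Since $M(x)\le\Psi(x,x)\le D\phi(x,1)$, the radius $R$ is defined. As $B(x,R)$ contains a Euclidean ball of radius $\kappa R$, (\ref{poly}) gives a constant $A\ge1$ with
\[
\sup_{z\in\mathbb R^d,\ \|z-x\|<2R}\|\nabla\pi(z)\|\le\frac AR\sup_{B(x,R)}|\pi|.
\]
Put $\varepsilon=1/(4A)$.

Suppose that $W(y,2\varepsilon R)>1/t$ for every $y\in B(x,R)$, and let $Q(g)\le1$. By (\ref{approx}), choose $\pi$ with $|g-\pi|\le D\sqrt t$ on $B(x,2R)$. Since $\sum_iw_ig(x_i)^2\le1$, each ball $B(y,2\varepsilon R)$ contains a design point with $|g(x_i)|\le\sqrt t$. Therefore
\[
|\pi(y)|\le|\pi(x_i)|+|\pi(y)-\pi(x_i)|\le(1+D)\sqrt t+\tfrac12\sup_{B(x,R)}|\pi|.
\]
Taking the supremum over $y$ gives $\sup_{B(x,R)}|\pi|\le2(1+D)\sqrt t$, so $|g(x)|\le(2+3D)\sqrt t$. Lemma \ref{dual} then gives $M(x)\le C_0t$, a contradiction.

Hence $W(y,2\varepsilon R)\le1/t$ for some $y\in B(x,R)$. For $z\in B(y,\varepsilon R)$ we have $W(z,\varepsilon R)\le1/t$, and $\phi(z,\varepsilon R)\ge ct$ by (\ref{doubling}). This proves the first claim.

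If $v(x)<t=\phi(x,R)$, then $W(x,R)>1/t$. For $z\in B(x,2R)$, the ball $B(z,3R)$ contains $B(x,R)$. By (\ref{vupper}) and (\ref{doubling}), $v(z)\le\max\{\phi(z,3R),t\}\le C_1t$.
\end{proof}

\begin{lemma}\label{cover}
There is $C_2>1$ with the following property. Let $E\subset\{M>C_0t\}$ and $G=\bigcup_{x\in E}B(x,2R_t(x))$. Then $G$ is covered by at most $N(c_1t)$ balls $B(x,10R_t(x))$ with $x\in E$, and
\[
|G|\le C_2\,|G\cap\{v\ge c_1t\}|.
\]
\end{lemma}

\begin{proof}
Apply the covering theorem to the balls that form $G$. By Lemma \ref{hole}, each selected ball $B(x,2R)$ contains a ball $B(y,\varepsilon R)$ of depth at least $c_1t$ on which $v\ge c_1t$. These smaller balls are disjoint, so there are at most $N(c_1t)$ of them. Each has volume at least $(\kappa\varepsilon/10)^d|B(x,10R)|$. Summing the volumes completes the proof.
\end{proof}

\paragraph{Part (b).}
Lemma \ref{cover} with $E=\{M>C_0t\}$ gives $|\{M>C_0t\}|\le C_2|\{v\ge c_1t\}|$. Integrating against $pt^{p-1}dt$ gives $\|M\|_{L_p}\le C_2^{1/p}(C_0/c_1)\|v\|_{L_p}$. The case $p=\infty$ follows in the limit.

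\paragraph{Part (a).}
If $M(x)$ is much larger than $v(x)$, then Lemma \ref{hole} applies at every level between the two. We show that each such level removes a fixed fraction of the volume available to these points. This kind of iteration is familiar from the study of porous sets (Martio and Vuorinen, 1987).

Put $\Lambda=2C_1/c_1$. Fix $t>0$ and an integer $J\ge0$, let $t_j=\Lambda^{-j}t$, and define
\[
E_t=\{x:M(x)>C_0t,\ v(x)<t_J\},\qquad G_j=\bigcup_{x\in E_t}B(x,2R_{t_j}(x)),\quad 0\le j\le J.
\]
Then $G_0\supset\dots\supset G_J\supset E_t$, and $v\le C_1t_j$ on $G_j$ by Lemma \ref{hole}. For $j<J$ we have $C_1t_{j+1}<c_1t_j$, so $G_{j+1}$ does not meet $\{v\ge c_1t_j\}$. Lemma \ref{cover} at level $t_j$ therefore gives $|G_{j+1}|\le(1-1/C_2)|G_j|$. At level $t$, it gives $|G_0|\le C_2|\{c_1t\le v\le C_1t\}|$. Thus
\begin{equation}\label{level}
|E_t|\le C_2(1-1/C_2)^J\,|\{c_1t\le v\le C_1t\}|.
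\end{equation}

Let $t$ range over the integer powers of $\Lambda$. The sets on the right of (\ref{level}) are then disjoint. If $M(x)>C_0\Lambda^{J+1}v(x)$, choose such a $t$ with $C_0t<M(x)\le C_0\Lambda t$. Then $v(x)<\Lambda^{-J}t$, so $x\in E_t$. Summing (\ref{level}) yields
\[
|\{M>C_0\Lambda^{J+1}v\}|\le C_2(1-1/C_2)^J|\Omega|.
\]
This proves the first claim, with $\gamma=-\log(1-1/C_2)/\log\Lambda$.

Now let $\ell=1$ and $t>v(x)$. If $t>\phi(x,1)$, then $M(x)\le Dt$. Otherwise $W(x,R_t(x))>1/t$, so each $g$ with $Q(g)\le1$ has $|g(x_i)|\le\sqrt t$ at some $x_i\in B(x,R_t(x))$. The polynomial in (\ref{approx}) is constant, so $|g(x)|\le(1+2\sqrt D)\sqrt t$. Letting $t\downarrow v(x)$ gives $M(x)\le9Dv(x)$.

\paragraph{Part (c).}
Suppose Assumption \ref{A2} holds, and fix $x$ and $r\le1$. Let $V$ be the residual of $f(x)$ after conditioning on $f$ outside $B(x,r)$, and put $g(\cdot)=\E\{Vf(\cdot)\}/(\E V^2)^{1/2}$. Then $\|g\|_{\mathcal H}=1$, $g$ vanishes outside $B(x,r)$, and $g(x)^2=\E V^2\ge c_0\phi(x,r)$.

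We claim that $g^2\le C\phi(x,r)$ everywhere. If $r>\kappa/3$, this follows from $g(y)^2\le\Psi(y,y)\le D\phi(y,1)$ and (\ref{doubling}). If $r\le\kappa/3$, use (\ref{approx}) and (\ref{doubling}) to find $\pi$ with $|g-\pi|\le C\sqrt{\phi(x,r)}$ on $B(x,3r/\kappa)$. This set contains a Euclidean ball of radius $3r$, and hence one of radius $r$ that is disjoint from $B(x,r)$. There $g=0$, so $|\pi|\le C\sqrt{\phi(x,r)}$. By (\ref{poly}), a bound of the same order holds for $\pi$ on $B(x,r)$, and the claim follows.

Thus $Q(g)\le1+C\phi(x,r)W(x,r)$. For any $z\in\Omega\setminus B(x,r)$ we have $g(x)-g(z)=g(x)$, so Lemma \ref{dual} gives
\begin{equation}\label{lower}
M(x)\ge c\,\delta(x,r)\quad\text{and}\quad\Var\{e(x)-e(z)\}\ge c\,\delta(x,r).
\end{equation}
Both inequalities are trivial if $W(x,r)=\infty$. Taking the supremum over $r$ proves $M\ge cv$.

Conversely, suppose $M\ge cv$ for all designs. A design with no point in $B(x,r)$ has $v(x)\ge\phi(x,r)$. For any coefficients $a_i$, it follows that
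\[
c\phi(x,r)\le M(x)\le\E\Big\{f(x)-\sum_ia_if(x_i)\Big\}^2+\sum_ia_i^2/w_i.
\]
Let all $k_i\to\infty$, and then take the infimum over locations and coefficients. This gives Assumption \ref{A2}.

\paragraph{Part (d).}
For the lower bound, take $N(t)$ disjoint balls of depth at least $t$. If $N(t)=1$, the first inequality in (\ref{lower}) gives $\E\sup|e|\ge c\sqrt t$. If $N(t)\ge2$, apply the second inequality and (G2) to the errors at the centers. In both cases $\E\sup|e|\ge c\sqrt{t\log\{1+N(t)\}}$.

For the upper bound, we group inputs by the size of their MSPE and treat each group locally.

\begin{lemma}\label{chain}
Suppose Assumptions \ref{A1} and \ref{A3} hold. There is $C_3$ such that, if $0<R\le1$, $\phi(x,R)=t$, and $T\subset B(x,10R)$ is a finite set on which $M\le2C_0t$, then
\[
\mathbb P\Big(\max_T|e|>u\Big)\le2\exp\{-u^2/(C_3t)\}\quad\text{for all }u>0.
\]
\end{lemma}

\begin{proof}
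Project the coefficients of $\Pi$ onto the orthogonal complement of the data in $\mathcal Z$. This projection maps $f(y)$ to $e(y)$, so Assumption \ref{A1}(ii) holds for $e$, with jointly Gaussian centered coefficients.

Put $r_j=10R\,2^{-j}$ and $T_0=\{x\}$. For $j\ge1$, choose $T_j\subset B(x,10R)$ with at most $C2^{jd}$ points such that the balls $B(z,r_j)$, $z\in T_j$, cover $B(x,10R)$. Assign to each $y\in T$ a center $z_j(y)\in T_j$ whose ball contains $y$. Fix one approximating polynomial for $e$ on each ball, and let $P_j(y)$ be the value at $y$ of the polynomial for $B(z_j(y),r_j)$. By (\ref{doubling}) and Assumption \ref{A3},
\begin{equation}\label{step}
\E\{e(y)-P_j(y)\}^2\le C2^{-j\alpha}t.
\end{equation}

Put $P_{-1}=0$. For each $j\ge0$, the increment $P_j-P_{j-1}$ has variance at most $C2^{-j\alpha}t$ on $T$. For $j=0$, this uses $M\le2C_0t$. Moreover, $T$ splits into at most $C4^{jd}$ classes, on each of which the increment is a single Gaussian polynomial. On such a class it equals $a(y)^T\zeta$, where $\|a(y)\|^2$ is its variance and $\zeta$ is a standard normal vector whose dimension depends only on $d$ and $\ell$.

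Since $\E\exp(\|\zeta\|^2/4)\le C$, Jensen's inequality bounds the expected maximum of $k$ such norms $\|\zeta\|$ by $C\sqrt{1+\log k}$, whatever their dependence. Hence
\[
\E\max_T|P_j-P_{j-1}|\le C\sqrt{(j+1)2^{-j\alpha}t}.
\]
As $T$ is finite, (\ref{step}) gives $\E\max_T|e-P_j|\to0$. Summing over $j$ yields $\E\max_T|e|\le C\sqrt t$, and (G1) completes the proof.
\end{proof}

We may assume $\max M>0$ and $U<\infty$. For $j\ge1$, now put $t_j=2^{-j}\max M/C_0$ and $F_j=\{C_0t_j<M\le2C_0t_j\}$. These sets cover $\{M>0\}$. By Lemma \ref{cover}, $F_j$ is covered by at most
\[
N(c_1t_j)\le\exp\{U^2/(c_1t_j)\}
\]
balls $B(x,10R_{t_j}(x))$. Since $F_1$ is nonempty, $N(c_1t_1)\ge1$. Therefore $U^2\ge c_1t_1\log2$, and $U^2/t_j\ge c2^j$.

Let $T\subset\Omega$ be finite, and apply Lemma \ref{chain} to the part of $T\cap F_j$ in each covering ball. For $a\ge(2C_3/c_1)^{1/2}$,
\[
\mathbb P\Big(\max_T|e|>aU\Big)\le2\sum_{j\ge1}\exp\Big\{\Big(\frac1{c_1}-\frac{a^2}{C_3}\Big)\frac{U^2}{t_j}\Big\}\le2\sum_{j\ge1}\exp(-ca^22^j).
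\]
Integrating over $a$ gives $\E\max_T|e|\le CU$, uniformly in $T$. \qed

\subsection{Proofs of Propositions \ref{stat} and \ref{nonstat}}\label{appC}

For all the stated gauges, Assumptions \ref{A1}(i) and \ref{A3} are direct. In the case of varying smoothness, we use the Lipschitz continuity of $\nu$, which gives
\begin{equation}\label{nu}
r^{\nu(y)}\asymp r^{\nu(x)}\quad\text{for } x\in\Omega,\ \|y-x\|\le r\le1.
\end{equation}
For $r>1$, Assumption \ref{A1}(ii) holds with $\Pi=0$. For $r\le1$, it suffices to write $f=f^-+f^+$ on the Euclidean ball of radius $r$ about $x$, where $f^+$ has standard deviation at most $Cr^{\nu(x)}$ and the mean square derivatives of $f^-$ of order $\ell$ have standard deviation at most $Cr^{\nu(x)-\ell}$. We can then take $\Pi$ to be the Taylor polynomial of $f^-$ at $x$.

\paragraph{Stationary model.}
Split the spectral representation of $f$ at $\|\xi\|=1/r$. The required bounds follow from
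\[
\int_{\|\xi\|>1/r}S(\xi)\,d\xi\le Cr^{2\nu},\qquad
\int_{\|\xi\|\le1/r}(1+\|\xi\|^{2\ell})S(\xi)\,d\xi\le Cr^{2\nu-2\ell}.
\]
The second inequality controls all derivatives of $f^-$ up to order $\ell$.

Assumption \ref{A2} follows by the Fourier argument of Pitt (1978). Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$, and put $g(y)=\chi\{(y-x)/r\}$. Its Fourier transform satisfies $\int|\hat g|^2/S\le Cr^{-2\nu}$. If $y_i\in\mathbb R^d$ and $\|y_i-x\|\ge r$, then Fourier inversion and the Cauchy--Schwarz inequality give
\begin{equation}\label{pitt}
1=\Big\{g(x)-\sum_ia_ig(y_i)\Big\}^2\le Cr^{-2\nu}\,\E\Big\{f(x)-\sum_ia_if(y_i)\Big\}^2
\end{equation}
for all coefficients $a_i$, as required.

\paragraph{Two components.}
Split each $f_j$ as above and put $f^\pm=\omega_1f_1^\pm+\omega_2f_2^\pm$. The product rule gives the derivative bound. By independence and (\ref{pitt}), for $y_i\in\Omega\setminus B(x,r)$,
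\[
\E\Big\{f(x)-\sum_ia_if(y_i)\Big\}^2
=\sum_{j=1}^2\E\Big\{\omega_j(x)f_j(x)-\sum_ia_i\omega_j(y_i)f_j(y_i)\Big\}^2\ge cr^{2\nu}.
\]

\paragraph{Varying smoothness.}
Choose $J\ge0$ with $2^{-J-1}<r\le2^{-J}$, and let $f^-$ consist of the terms with $j\le J$. At $y$, the remainder $f^+$ has standard deviation at most $C2^{-J\nu(y)}$. A derivative of order $k\le\ell$ of $2^{-j\nu(y)}$ is at most $C(1+j)^k2^{-j\nu(y)}\le C2^{j\{k-\nu(y)\}}$ in absolute value. By the product rule, a derivative of $f^-$ of order $\ell$ has standard deviation at most
\[
C\sum_{j\le J}2^{j\{\ell-\nu(y)\}}\le C2^{J\{\ell-\nu(y)\}}.
\]
With (\ref{nu}), these are the required bounds.

For Assumption \ref{A2}, use independence to retain only the term $j=J$ in the variance. Since $\|2^Jy_i-2^Jx\|\ge1/2$, inequality (\ref{pitt}) for $f_J$ at radius $1/2$ bounds this term below by $c2^{-2J\nu(x)}\ge cr^{2\nu(x)}$. \qed

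\subsection{Proof of Corollary \ref{budget}}\label{appD}

For small $u>0$, the function $r_u(x)=u^{1/\{2\nu(x)\}}$ has Lipschitz constant at most $1/10$ on $\Omega$. Take a maximal disjoint family of balls $B(z_j,r_u(z_j))$. By maximality, each $x$ satisfies $\|x-z_j\|<r_u(x)+r_u(z_j)$ for some $j$. The two radii then differ by a factor of at most $11/9$, so
\[
\|x-z_j\|<3\min\{r_u(x),r_u(z_j)\}.
\]
The balls are disjoint, their triples cover $\Omega$, and $r_u\asymp r_u(z_j)$ on the $j$th triple. Integrating $r_u^{-d}$ shows that their number is of order $I(u)$. Also $I(u)\asymp I(t)$ when $u\asymp t$.

Suppose $\sup M\le t$. By Theorem \ref{main}(c), $v<u$ everywhere for $u=Ct$. Since $\phi(z_j,r_u(z_j))=u$, each ball has precision greater than $1/u$. It therefore contains at least one location and at least $\max(1,\sigma_0^2/u)$ runs. This proves the lower bounds.

Conversely, place $\lfloor1+b\sigma_0^2/u\rfloor$ runs at each $z_j$. Then $W(x,3r_u(x))\ge1/u$ for all $x$, so $v\le Cu$ by (\ref{vupper}). Theorem \ref{main}(b) and the continuity of $M$ give $\sup M\le t$ for $u=ct$. \qed

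\subsection{Proof of Theorem \ref{plug}}\label{appE}

The process $e$ is symmetric and independent of all the observations, while $\hat f_{\hat\vartheta}-\hat f$ is a function of the observations. Conditioning on them gives both lower bounds.

For the upper bounds, rescale the box to $[0,1]^{p_0}$. The spectral representation embeds $\mathcal Z$ isometrically in $L_2(S_{\theta_*})\oplus\mathbb R^n$, viewed as a real Hilbert space. Under parameter $\vartheta$, the covariance form on $\mathcal Z$ is $\langle A_\vartheta Z,Z'\rangle$, where $A_\vartheta$ multiplies by the two ratios in the theorem and then projects back onto $\mathcal Z$. Hence $A_\vartheta\ge cI$, and $A_\vartheta$ is $p_0$ times continuously differentiable in operator norm. The norms of $A_\vartheta$ and these derivatives are bounded independently of the design.

Let $P$ be the orthogonal projection onto the span of the $\bar y_i$. The projection onto this span in the $\vartheta$-inner product is
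\[
P_\vartheta=(PA_\vartheta P)^{-1}PA_\vartheta,
\]
where the inverse is taken on the span and has norm at most $1/c$. Differentiating shows that $\|\partial^aP_\vartheta\|\le C$ for every multi-index $a\in\{0,1\}^{p_0}$. Since $\hat f_\vartheta(x)=P_\vartheta f(x)$ and $P_\vartheta P=P$,
\[
\Delta_\vartheta(x):=\hat f_\vartheta(x)-\hat f(x)=P_\vartheta e(x).
\]
For each fixed $\vartheta$, the centered Gaussian process $\partial^a\Delta_\vartheta=(\partial^aP_\vartheta)e$ thus has covariance at most $C$ times that of $e$, in the positive semidefinite order. For finite $T\subset\Omega$, this and (G3) give
\[
\E\{\partial^a\Delta_\vartheta(x)\}^2\le CM(x),\qquad \E\max_T|\partial^a\Delta_\vartheta|\le C\,\E\max_T|e|.
\]

Finally, $\Delta_\vartheta(x)$ is a linear combination of the $\bar y_i$ whose coefficients are $p_0$ times continuously differentiable in $\vartheta$. Applying the inequality $\sup_{[0,1]}|F|\le\int_0^1(|F|+|F'|)$ in each coordinate gives, for every realization,
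\[
|\Delta_{\hat\vartheta}(x)|\le\sum_{a\in\{0,1\}^{p_0}}\int_{[0,1]^{p_0}}|\partial^a\Delta_\vartheta(x)|\,d\vartheta.
\]
By Minkowski's inequality and Fubini's theorem, $\E\Delta_{\hat\vartheta}(x)^2\le CM(x)$ and $\E\max_T|\Delta_{\hat\vartheta}|\le C\,\E\max_T|e|$. Since $f-\hat f_{\hat\vartheta}=e-\Delta_{\hat\vartheta}$, both upper bounds follow. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ankenman, B., Nelson, B. L., and Staum, J. (2010). Stochastic kriging for simulation metamodeling. \emph{Operations Research} 58, 371--382.

Ba, S., and Joseph, V. R. (2012). Composite Gaussian process models for emulating expensive functions. \emph{Annals of Applied Statistics} 6, 1838--1860.

Cleveland, W. S. (1971). Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series. \emph{Annals of Mathematical Statistics} 42, 616--624.

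Ga\"iffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. \emph{Mathematical Methods of Statistics} 14, 1--27.

Heinonen, J. (2001). \emph{Lectures on Analysis on Metric Spaces}. Springer.

Kim, H., Hong, J., and Lee, K. (2026). Exploration strategies for Gaussian process bandit optimization with inference regret guarantees. arXiv:2610.16187.

Krieg, D., and Sonnleitner, M. (2020). Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275.

Le Gratiet, L., and Garnier, J. (2015). Asymptotic analysis of the learning curve for Gaussian process regression. \emph{Machine Learning} 98, 407--433.

Lederer, A., Umlauft, J., and Hirche, S. (2019). Posterior variance analysis of Gaussian processes with application to average learning curves. arXiv:1906.01404.

Ledoux, M., and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

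Martio, O., and Vuorinen, M. (1987). Whitney cubes, $p$-capacity, and Minkowski content. \emph{Expositiones Mathematicae} 5, 17--40.

Nursultanov, M., and Rozenblum, G. (2026). Negative eigenvalue estimates for polyharmonic Schr\"odinger operators with measure-potentials: the subcritical case. arXiv:2607.20098.

Pitt, L. D. (1978). Local times for Gaussian vector fields. \emph{Indiana University Mathematics Journal} 27, 309--330.

Sacks, J., and Ylvisaker, D. (1978). Linear estimation for approximately linear models. \emph{Annals of Statistics} 6, 1122--1137.

Schmidt-Hieber, J., and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. \emph{Bernoulli} 30, 1845--1877.

Shen, Z. (1999). On fundamental solutions of generalized Schr\"odinger operators. \emph{Journal of Functional Analysis} 167, 521--564.

Teckentrup, A. L. (2020). Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. \emph{SIAM/ASA Journal on Uncertainty Quantification} 8, 1310--1337.

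Tuo, R., and Wang, W. (2020). Kriging prediction with isotropic Mat\'ern correlations: robustness and experimental designs. \emph{Journal of Machine Learning Research} 21. arXiv:1911.05570.

Wang, W., and Haaland, B. (2017). Controlling sources of inaccuracy in stochastic kriging. arXiv:1706.00886.

Wang, W., and Jing, B.-Y. (2022). Gaussian process regression: optimality, robustness, and relationship with kernel ridge regression. \emph{Journal of Machine Learning Research} 23. arXiv:2104.09778.

Wang, W., Tuo, R., and Wu, C. F. J. (2020). On prediction properties of kriging: uniform error bounds and robustness. \emph{Journal of the American Statistical Association} 115, 920--930.

Wu, Z., and Schaback, R. (1993). Local error estimates for radial basis function interpolation of scattered data. \emph{IMA Journal of Numerical Analysis} 13, 13--27.

Xiao, Y. (2007). Strong local nondeterminism and sample path properties of Gaussian random fields. In \emph{Asymptotic Theory in Probability and Statistics with Applications}, 136--176. Higher Education Press.

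\endgroup
\end{document}
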